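\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\widetilde O}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}

\title{Unknown input observability from spatial averages for a class of coupled semilinear wave systems via nonlinear echoes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider coupled semilinear wave equations with a boundary damper, in which a known and an unknown input act uniformly in space and only spatial averages are measured. We ask whether the averages alone can determine the state when the unknown input cannot be read off the output. We assume two rank conditions, a nondegenerate pointwise nonlinearity that is real analytic and globally Lipschitz, and sufficiently smooth, compatible initial states and unknown inputs. We construct one probing input, arbitrarily small in any prescribed $C^m$ norm, for which a single output record over one round trip of the slowest wave determines the state, the unknown forcing and the nonlinearity, up to explicit constant shifts. No matching condition, boundary measurement or smallness of the Lipschitz constant is needed, and one input and one output can suffice for $n$ equations with $n$ unknown inputs. For a scalar equation without feedthrough of the unknown input, a determining input exists if and only if the nonlinearity is not affine, and no $C^\infty$ input separates all smooth trajectories.
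\end{abstract}

\end{frontmatter}

\section{Introduction}
Some wave systems are driven and observed only as a whole. A typical model is a sine-Gordon line with a uniform bias, a resistive load at one end, and a sensor for the mean phase. If part of the bias is unknown, the disturbance enters exactly where the sensor looks, and it can imitate the effect of the state on the measurement.

Unknown input observers (UIOs) are designed to estimate the state in spite of such disturbances. For linear finite-dimensional systems their existence was characterized by Hautus \cite{hautus}, and it requires at least as many outputs as independent unknown inputs. Nonlinear finite-dimensional theories are developed in \cite{guo,martinelli}, and UIOs for partial differential equations in \cite{cristofaro,demetriou}. Ghaderi and Jacob \cite{gj} recently designed a UIO for coupled semilinear wave equations with uniform inputs and an averaged output. Their observer is fed with the boundary slope $w_x(0,t)$ in addition to the output, and its matrix inequalities limit the Lipschitz constant. Its matching conditions, which they describe as restrictive, imply that the unknown forcing is a linear function of the current output and known input. In particular, they exclude every nonzero unknown forcing when the unknown input has no direct feedthrough. We ask whether the averaged output alone can determine the state without these hypotheses. We show that it can, and that the nonlinearity is the reason.

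Nonlinearity has been used as a tool before. Combes et al.\ \cite{combes} create ``virtual outputs'' of finite-dimensional systems by high-frequency signal injection. Sussmann \cite{sussmann} showed that a generic smooth input separates all distinguishable states of an analytic finite-dimensional system. Kurylev, Lassas and Uhlmann \cite{klu} introduced the nonlinear interaction of waves into inverse problems. The results closest to ours are \cite{lassas,lin,qiu}, which recover nonlinear terms together with unknown sources or initial data, up to a gauge where there is one. They use a whole Dirichlet-to-Neumann or source-to-solution map, that is, infinitely many experiments with spatial resolution, in which the unknown data repeat exactly. An observer has only one experiment, and here neither its input nor its output has any spatial resolution.

Our mechanism is an echo. A short uniform pulse makes the damper launch a front. A second pulse changes the linearized medium for an instant and sends part of the front back. The returning wave is visible in the average when it reaches the damper, and its amplitude contains the second derivative of the nonlinearity at the turning point. The creation of new waves at crossings is due to Rauch and Reed \cite{rauch}, and the second pulse acts like the instantaneous time mirror of Bacot et al.\ \cite{bacot}. We use the classical progressing wave expansion \cite{courant,lax}. The idea of packing infinitely many experiments into one source with rapidly decreasing weights is taken from Helin, Lassas and Oksanen \cite{helin}.

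For pointwise, analytic, globally Lipschitz nonlinearities and sufficiently smooth data, our contributions are the following. (i) We give an explicit formula for the echoes (Theorem~\ref{thm:echo}). (ii) Under conditions (C1) and (C2) below, one sufficiently long output record determines the state, the unknown forcing and the nonlinearity, up to constant shifts that no input can detect (Theorem~\ref{thm:main}). For a known nonlinearity, generic inputs of finite smoothness work as well (Theorem~\ref{thm:generic}). (iii) If the unknown input acts on every equation and has no feedthrough, the result fails for affine nonlinearities, for smooth known inputs, and for unknown inputs as rough as the known one (Theorem~\ref{thm:no}). Unlike \cite{gj}, we thus have to choose the known input and restrict the regularity of the unknown one, and (iii) shows that this is unavoidable in general.

\section{Problem statement}
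On $Q=[0,1]\times[0,T]$ we study the system of \cite{gj},
\begin{align}\label{main}
\begin{split}
w_{tt}&=Aw_{xx}-Bw_t-Dw+f(w)+Gu(t)+Fd(t),\\
w_x(0,t)&=C_1w_t(0,t),\qquad w_x(1,t)=0,\\
y(t)&=C\int_0^1w(x,t)\,dx+Ku(t)+Hd(t),
\end{split}
\end{align}
with $(w,w_t)(\cdot,0)=(w_0,w_1)$. Here $w(x,t)\in\R^n$, the known input is $u(t)\in\R^p$, the output is $y(t)\in\R^q$, and the unknown input $d$ has any finite dimension. All matrices are real, constant and known. The matrix $A$ is symmetric positive definite, and we write
\[
\Sigma=A^{-1/2}=\sum_{j=1}^r\sigma_jP_j,\qquad 0<\sigma_1<\dots<\sigma_r,\qquad \sigma_0=0,
\]
where the $P_j$ are the spectral projections. We assume that $C_1$ and $\Sigma+C_1$ are invertible, which holds if $C_1$ is positive definite. No sign is imposed on $B$ or $D$. A \emph{nonlinearity} always means a real analytic, globally Lipschitz map $f:\R^n\to\R^n$ acting pointwise. Its second derivative $f''(w)[\cdot,\cdot]$ is a symmetric bilinear map.

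Define the invertible matrices
\[
R=-(\Sigma+C_1)^{-1}C_1,\qquad S=-A^{-1}(\Sigma+C_1^\top)^{-1}C_1^\top A .
\]
Put $R_0(x)=S_0(x)=I$ and, for $1\le j\le r$,
\begin{align*}
R_j(x)&=\exp\bigl(-\tfrac12\sigma_jxP_jBP_j\bigr)P_jR,\\
S_j(x)&=\exp\bigl(-\tfrac12\sigma_jxP_jB^\top P_j\bigr)P_jS .
\end{align*}
The main theorem uses two conditions.
\begin{itemize}
\item[(C1)] The pairs $(A,RG)$ and $(A,SC^\top)$ are controllable.
\item[(C2)] There is no $\zeta\in\R^n\setminus\{0\}$ with $\partial_\zeta\Psi_f\equiv0$, where either
\begin{itemize}
\item[(a)] $\rank G=n$ and $\Psi_f=f''$, or
\item[(b)] $p=q=1$ and $\Psi_f=(P_1SC^\top)^\top f''[P_rRG,G]$.
\end{itemize}
\end{itemize}
By the Hautus test, (C1) means that
\begin{equation}\label{ranges}
\ran R_j(x)G=\ran S_j(x)C^\top=\ran P_j,\qquad 1\le j\le r .
\end{equation}
It holds whenever $\rank G=\rank C=n$, and in case (b) it forces $\rank P_j=1$. Since $f'$ is bounded, (C2)(a) says that no directional derivative of $f$ is constant. For $n=1$ this means that $f$ is not affine.

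A solution is a function in $C^1(Q)$ that satisfies the equation in distributions and the boundary conditions pointwise. For a continuous matrix function $V$ on $Q$, let
\[
\cL=\partial_t^2-A\partial_x^2+B\partial_t+V .
\]
We need two preliminary lemmas. The first is classical \cite[Ch.~V]{courant}.

\begin{lemma}\label{lem:lin}
For continuous $g,g_0$ and initial data in $C^1\times C^0$ that satisfy the boundary conditions, the problem
\[
\cL z=g,\qquad (z_x-C_1z_t)(0,t)=g_0(t),\qquad z_x(1,t)=0
\]
has a unique solution. For $t\le T$,
\begin{multline*}
\|z\|_{C^1([0,1]\times[0,t])}\le c\Bigl(\|z(\cdot,0)\|_{C^1}+\|z_t(\cdot,0)\|_\infty\\
+\int_0^t\|g(\cdot,s)\|_\infty\,ds+\sup_{[0,t]}|g_0|\Bigr),
\end{multline*}
where $c$ depends on $V$ only through a bound for $\|V\|_\infty$. The same holds with $C_1=0$.
\end{lemma}
\begin{proof}
The variables $z^\pm=z_t\mp A^{1/2}z_x$ satisfy $z^\pm_t\pm A^{1/2}z_x^\pm=g-Bz_t-Vz$. The boundary conditions read $(\Sigma+C_1)z^+=(\Sigma-C_1)z^--2g_0$ at $x=0$ and $z^-=z^+$ at $x=1$, so they determine the incoming variables. Integrate along the characteristics, which are reflected at most $1+T/\sigma_1$ times, and use Picard iteration and Gronwall's inequality.
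\end{proof}

By Picard iteration, \eqref{main} has a unique solution for such initial data and continuous $u,d$, and it depends Lipschitz continuously on them. We call a datum $(w_0,w_1,d)$ \emph{of class $C^L$} if $d\in C^L[0,T]$ and the solution $w^\circ$ with $u=0$ lies in $C^L(Q)$. This expresses smoothness and compatibility at the corners, and involves no smallness.

\begin{lemma}\label{lem:reg}
Let $L\ge2$ and $u,d\in C^L$. If a solution $w$ of \eqref{main} is $C^L$ near $t=0$, then $w\in C^L(Q)$, and its odd $x$-derivatives of order at most $L$ vanish at $x=1$. For a fixed datum of class $C^L$ and uniformly bounded inputs $u\in C^L$ vanishing near $t=0$, the norm $\|w\|_{C^L}$ is bounded by a fixed polynomial in $\|u\|_{C^L}$.
\end{lemma}
\begin{proof}
For $1\le l\le L-1$, formal differentiation gives a linear problem for $z_l=\partial_t^lw$ with $V=D-f'(w)$. Its source is $Gu^{(l)}+Fd^{(l)}$ plus a polynomial in $z_1,\dots,z_{l-1}$ whose coefficients are derivatives of $f$ at $w$. Its initial data are compatible, because $w$ is $C^L$ near $t=0$. Apply Lemma~\ref{lem:lin} to the difference between its solution and a difference quotient of $z_{l-1}$ in $t$. This shows by induction that $z_l\in C^1(Q)$. It also gives the polynomial bounds, since $w$ and $V$ are uniformly bounded and the initial data do not depend on $u$. The remaining derivatives are obtained by solving the equation for $w_{xx}$.

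Finally, $A\partial_x^{2l+1}w=\partial_x^{2l-1}(w_{tt}+Bw_t+Dw-f(w))$ for $l\ge1$. Every term on the right contains an odd $x$-derivative of $w$ of order less than $2l+1$. The assertion at $x=1$ follows by induction.
\end{proof}

\section{Probing input design}
Fix an integer $m\ge0$ and set
\[
N=2m+8,\qquad L=2N+2=4m+18 .
\]
A \emph{profile} is the $N$th derivative of a function in $C_c^\infty(\R)$. Fix a profile $\chi\ne0$ supported in $[-1,1]$.

Consider all quadruples $(\tau,\Delta,\alpha,\beta)$ in which $0<\Delta<\tau<T$ are rational and each of $\alpha,\beta\in\R^p$ is zero or a unit coordinate vector. Let $(\tau_\nu,\Delta_\nu,\alpha_\nu,\beta_\nu)_{\nu\ge1}$ list each of them infinitely often. Choose
\[
0<h_\nu<\min\{1,\tau_\nu-\Delta_\nu\},\qquad h_{\nu+1}\le\exp(-1/h_\nu),\qquad \varepsilon_\nu=h_\nu^{m+3},
\]
and define the pairs of pulses
\[
u_\nu(t)=\frac{\varepsilon_\nu}{h_\nu^2}\Bigl[\chi''\Bigl(\frac{t-\tau_\nu+\Delta_\nu}{h_\nu}\Bigr)\alpha_\nu+\chi''\Bigl(\frac{t-\tau_\nu}{h_\nu}\Bigr)\beta_\nu\Bigr].
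\]
A \emph{probing input} is a sum
\begin{equation}\label{probe}
u=u_0+\sum_{\nu\ge1}u_\nu ,
\end{equation}
where $u_0$ is any smooth input vanishing near $t=0$. Since $\|u_\nu\|_{C^m}=O(h_\nu)$, the series converges in $C^m$ and $\|u-u_0\|_{C^m}=O(h_1)$ is as small as we wish. The construction does not depend on the matrices, on $f$, or on the datum.

We first describe the linear response to one pulse. It consists of a uniform displacement and of $r$ fronts leaving the damper.

\begin{lemma}\label{lem:pulse}
Let $V\in C^L(Q)$ have vanishing odd $x$-derivatives at $x=1$. Let $\psi$ be a profile supported in $[-s_0,s_0]$, let $g\in\R^n$, and let $0<t_0<t_1<T$ with $t_1-t_0<\sigma_1$. Put
\[
\theta_j=\frac{t-t_0-\sigma_jx}{h},\qquad \Gamma=\bigcup_{j=0}^r\{|\theta_j|\le s_0\}.
\]
Let $z$ solve $\cL z=h^{-2}\psi''(\theta_0)g$ with zero initial and boundary data. For $h$ below a threshold independent of $V$,
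\begin{align}
\Bigl|z-\sum_{j=0}^r\psi(\theta_j)R_j(x)g\Bigr|&\le c\,(h\mathbf 1_\Gamma+h^{N-1}),&& t\le t_1,\label{lead}\\
\Bigl|\int_0^1z(x,t)\,dx\Bigr|&\le c\,h^{N-1},&& t_0+s_0h\le t\le t_1.\label{mean}
\end{align}
For bounded $\|V\|_\infty$, the constant $c$ grows at most polynomially in $\|V\|_{C^L}$.
\end{lemma}
\begin{proof}
For $0\le l\le N$ let $\psi_l$ be the compactly supported $l$-fold antiderivative of $\psi$. We seek an approximation
\[
\widetilde z=\sum_{j=0}^r\sum_{l=0}^Nh^l\psi_l(\theta_j)\,a_{jl}(x,t).
\]
The amplitude $a_{jl}$ is needed only on a fixed thin strip around the line $t=t_0+\sigma_jx$, for $t\le t_1$. For $j\ge1$ this strip does not meet $x=1$.

Let $\mathcal T_j=2\partial_t+2\sigma_jA\partial_x+B$ and $a_{j,-1}=a_{j,-2}=0$. Equating powers of $h$ in the equation and in the boundary condition at $x=0$ leads to
\begin{gather}
(I-\sigma_j^2A)a_{jl}+\mathcal T_ja_{j,l-1}+\cL a_{j,l-2}=\delta_{j0}\delta_{l0}\,g,\label{rec1}\\
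\sum_{j=0}^r(\sigma_jI+C_1)a_{jl}=\sum_{j=0}^r(\partial_x-C_1\partial_t)a_{j,l-1}\quad\text{at }x=0.\label{rec2}
\end{gather}
We also impose the solvability condition for the next step,
\begin{equation}\label{rec3}
P_j(\mathcal T_ja_{jl}+\cL a_{j,l-1})=0,\qquad j\ge1 .
\end{equation}
These equations are solved by induction on $l$. First, \eqref{rec1} gives $a_{0l}$ and $(I-P_j)a_{jl}$ for $j\ge1$. Next, the unknown part of \eqref{rec2} is $(\Sigma+C_1)\sum_{j\ge1}P_ja_{jl}$, so \eqref{rec2} gives each $P_ja_{jl}$ at $x=0$. Finally, on $\ran P_j$ we have
\[
P_j\mathcal T_jP_j=2(\partial_t+\sigma_j^{-1}\partial_x)+P_jBP_j,
\]
so \eqref{rec3} is a linear ordinary differential equation for $P_ja_{jl}$ along the strip. For $l=0$ we obtain $a_{j0}=R_j(x)g$. Each step loses at most two derivatives. Hence $a_{jl}\in C^{L-2l}$, with norms polynomial in $\|V\|_{C^L}$.

The $a_{0l}$ are built from $V$ by products, $\partial_t$ and $\partial_x^2$. Their odd $x$-derivatives therefore vanish at $x=1$, and $\widetilde z_x(1,t)=0$. The residual of $\widetilde z$ is $O(h^{N-1})$ in the equation and $O(h^N)$ at $x=0$. Lemma~\ref{lem:lin} gives $z-\widetilde z=O(h^{N-1})$, which proves \eqref{lead}.

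For $t\ge t_0+s_0h$ the terms with $j=0$ vanish, and the other terms vanish to infinite order at both endpoints. Integrating the $(j,l)$ term by parts $N-l$ times in $x$ shows that its integral is $O(h^N)$. This proves \eqref{mean}.
\end{proof}

Now let $w$ be the solution for a probing input and a datum of class $C^L$. Let $w^\nu$ be the solution with the same datum and the input $u_0+\dots+u_{\nu-1}$. We fix a quadruple $(\tau,\Delta,\alpha,\beta)$ and let $\nu\to\infty$ through the indices at which it occurs. We abbreviate $h=h_\nu$ and $\varepsilon=\varepsilon_\nu$, and write $\tO(\cdot)$ for a bound up to a power of $\log(1/h)$.

By Lemma~\ref{lem:lin}, the $w^\nu$ are bounded in $C^1(Q)$ and converge to $w$. Since $1/h_{\nu-1}\le\log(1/h)$, Lemmas~\ref{lem:lin} and~\ref{lem:reg} give
\begin{equation}\label{scales}
\|w^\nu\|_{C^L}=\tO(1),\qquad \|w-w^{\nu+1}\|_{C^1}=O(\exp(-1/h)).
\end{equation}
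From now on $\cL$ has the potential $V=D-f'(w^\nu)$. By Lemma~\ref{lem:reg} and the chain rule, Lemma~\ref{lem:pulse} applies to it with $c=\tO(1)$.

\begin{lemma}\label{lem:exp}
Let $e=w^{\nu+1}-w^\nu$, and let $z$ solve $\cL z=\varepsilon^{-1}Gu_\nu$ with zero data. Let $\tau<t_1<T$ and $t_1-\tau+\Delta<\sigma_1$; if $\alpha=0$, it suffices that $t_1-\tau<\sigma_1$. Then, uniformly for $t\le t_1$,
\[
e=\varepsilon z+\tO(\varepsilon^2),\qquad \cL e=Gu_\nu+\tfrac12\varepsilon^2f''(w^\nu)[z,z]+\tO(\varepsilon^3).
\]
\end{lemma}
\begin{proof}
Lipschitz dependence gives $e=O(\|u_\nu\|_{L^1})=O(\varepsilon/h)$. By Taylor's formula,
\begin{equation}\label{taylor}
\cL e=Gu_\nu+\tfrac12f''(w^\nu)[e,e]+O(|e|^3).
\end{equation}
Thus $\|e-\varepsilon z\|_\infty\le c\|e\|_\infty^2$ on $\{t\le t_1\}$. We have $z=\tO(1)$ by \eqref{lead}, and $\varepsilon^2/h^2\le\varepsilon$. Hence $e=\tO(\varepsilon)$, and then $e-\varepsilon z=\tO(\varepsilon^2)$. Insert this in \eqref{taylor}.
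\end{proof}

\section{Observability analysis}
We extract the echoes with a matched filter. For $\rho>0$ let $\mu_\rho$ be the convolution of $\rho^{-1}\chi(\cdot/\rho)$ and $(1+\rho)^{-1}\chi(-\cdot/(1+\rho))$. It is a profile, and it is nonzero because its Fourier transform is a product of nonzero entire functions. The profile $\psi_\rho=\mu_\rho/\|\mu_\rho\|_{L^2}^2$ satisfies
\begin{equation}\label{filter}
\iint\psi_\rho\bigl(\rho s-(1+\rho)s'\bigr)\chi(s)\chi(s')\,ds\,ds'=\int\psi_\rho\mu_\rho=1 .
\end{equation}
Let
\[
J_\rho=\{(i,j,k):\ 0\le i\le r,\ 0\le k<j\le r,\ \sigma_i+\sigma_k=\rho(\sigma_j-\sigma_k)\}.
\]

\begin{theorem}\label{thm:echo}
Consider \eqref{main} with a probing input and a datum of class $C^L$. Fix a quadruple $(\tau,\Delta,\alpha,\beta)$ and $\rho>0$ such that $\tau^*=\tau+\rho\Delta<T$ and $(1+\rho)\Delta<\sigma_1$. Along the indices of this quadruple,
\begin{multline}\label{echo}
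\lim_{\nu\to\infty}\frac1{\varepsilon_\nu^2h_\nu^4}\int_0^T\psi_\rho''\Bigl(\frac{\tau^*-t}{h_\nu}\Bigr)\bigl(y(t)-Ku(t)\bigr)\,dt\\
=\sum_{(i,j,k)\in J_\rho}\frac{CS_i(x)^\top f''\bigl(w(x,\tau+\sigma_kx)\bigr)\bigl[R_j(x)G\alpha,R_k(x)G\beta\bigr]}{\sigma_j-\sigma_k},
\end{multline}
where in each term $x=\Delta/(\sigma_j-\sigma_k)$.
\end{theorem}
\begin{proof}
Write $\psi=\psi_\rho$ and $\theta_i^*=(\tau^*-t-\sigma_ix)/h$. By \eqref{scales},
\[
y-Ku=\Bigl(C\int_0^1w^\nu\,dx+Hd\Bigr)+C\int_0^1e\,dx+O(\exp(-1/h)).
\]
After $N+2$ integrations by parts, the bracket contributes $\tO(h^{N+3})$ to the integral in \eqref{echo}. Since $\varepsilon^2h^4=h^{N+2}$, only $e$ matters in the limit.

For $\eta\in\R^q$ let $v$ solve the adjoint problem
\begin{gather*}
v_{tt}-Av_{xx}-B^\top v_t+V^\top v=h^{-2}\psi''(\theta_0^*)C^\top\eta,\\
v_x(0,t)=-A^{-1}C_1^\top Av_t(0,t),\qquad v_x(1,t)=0,
\end{gather*}
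with zero data at $t=T$. Testing the equations for $v$ and $e$ against each other, we find that the boundary terms cancel and
\begin{equation}\label{green}
h^{-2}\int_0^T\psi''(\theta_0^*)\,\eta^\top C\int_0^1e\,dx\,dt=\iint_Qv^\top\cL e\,dx\,dt .
\end{equation}
The last integrand vanishes outside an $O(h)$ neighbourhood of the time interval $[\tau-\Delta,\tau^*]$, whose length is less than $\sigma_1$. So Lemma~\ref{lem:exp} applies there.

After time reversal, Lemma~\ref{lem:pulse} applies to $v$, with $B^\top$ and $A^{-1}C_1^\top A$ in place of $B$ and $C_1$. This replaces $R_j$ by $S_j$. As $u_\nu$ is independent of $x$, \eqref{mean} gives
\[
\iint_Qv^\top Gu_\nu=\tO(h^{N-1})\|u_\nu\|_{L^1}=\tO(\varepsilon h^{N-2})=\tO(\varepsilon^3).
\]
Because $\varepsilon^3\le\varepsilon^2h^3$, it follows from \eqref{green} and Lemma~\ref{lem:exp} that the $\eta$-component of the limit in \eqref{echo} is the limit of
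\begin{equation}\label{triple}
\frac1{2h^2}\iint_Qv^\top f''(w^\nu)[z,z]\,dx\,dt .
\end{equation}

Put $\theta_j=(t-\tau+\Delta-\sigma_jx)/h$ and $\theta_k'=(t-\tau-\sigma_kx)/h$. The leading terms of $v$ and $z$ are
\[
\sum_i\psi(\theta_i^*)S_i(x)C^\top\eta,\qquad
\sum_j\chi(\theta_j)R_j(x)G\alpha+\sum_k\chi(\theta_k')R_k(x)G\beta .
\]
A strip of $v$ and a strip of $z$ are either transversal, or horizontal and disjoint. Their intersection has area $O(h^2)$. By \eqref{lead}, replacing $v$ and $z$ by their leading terms changes \eqref{triple} by $\tO(h)$. Expanding the product, we obtain three kinds of terms.

First, the two factors of $z$ may belong to the same strip, with central line $t=t'+\sigma_jx$ and $t'\in\{\tau-\Delta,\tau\}$. If $i=j=0$, the term vanishes for small $h$. Otherwise this line crosses $\{\theta_i^*=0\}$ at an interior point of $Q$, with $x=(\tau^*-t')/(\sigma_i+\sigma_j)$. Take the two phases as coordinates and freeze the other factors, which are bounded in $C^1$. Since $\int\psi=0$, the contribution to \eqref{triple} is $O(h)$.

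Second, the two factors may belong to different strips of the same pulse. These overlap only near $(0,t')$, where the leading term of $v$ vanishes.

Third, there are the products $\psi(\theta_i^*)\chi(\theta_j)\chi(\theta_k')$, each of which occurs twice. For small $h$ such a product vanishes on $Q$ unless the three central lines meet in $Q$. This happens exactly when $(i,j,k)\in J_\rho$. The meeting point is $(x,\tau+\sigma_kx)$ with
\[
x=\frac{\Delta}{\sigma_j-\sigma_k}=\frac{\rho\Delta}{\sigma_i+\sigma_k}\in(0,1).
\]
In this case $\theta_i^*=\rho\theta_j-(1+\rho)\theta_k'$ and $dx\,dt=h^2\,d\theta_j\,d\theta_k'/(\sigma_j-\sigma_k)$. Now \eqref{filter} and $w^\nu\to w$ give \eqref{echo}.
\end{proof}

The echoes reveal a function of the state, but this function need not be injective. The next lemma shows that the roughness of the state lets us differentiate it. Let $w$ and $\wh w$ solve \eqref{main} with the same probing input, with nonlinearities $f$ and $\wh f$, and with data of class $C^L$. Put
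\[
\Omega=\{(x,t):\ 0<\sigma_rx<\min\{t,\sigma_1\},\ t<T\}.
\]

\begin{lemma}\label{lem:jet}
Assume \textup{(C1)}. Let $U\subset\Omega$ be open, and let $\Phi,\wh\Phi$ be smooth maps on $\R^n$ with $\Phi(w)-\wh\Phi(\wh w)\in C^N(U)$. Then $\Phi^{(l)}(w)=\wh\Phi^{(l)}(\wh w)$ on $U$ for every $l\ge1$.
\end{lemma}
\begin{proof}
Fix $j\ge1$ and $(x,t)\in U$ such that $\tau=t-\sigma_jx$ is rational. Use the quadruple $(\tau,\tau/2,0,\beta)$. By \eqref{lead}, \eqref{scales} and Lemma~\ref{lem:exp}, uniformly for $|s|\le1$,
\[
w(x,t+hs)=w^\nu(x,t+hs)+\varepsilon\chi(s)R_j(x)G\beta+o(\varepsilon).
\]
Integration by parts gives $\int\chi(s)\Phi(w^\nu(x,t+hs))\,ds=\tO(h^N)=o(\varepsilon)$. Therefore
\[
\lim_{\nu\to\infty}\frac1\varepsilon\int\chi(s)\Phi(w(x,t+hs))\,ds=\|\chi\|_{L^2}^2\,\Phi'(w(x,t))R_j(x)G\beta .
\]
The same holds for $\wh\Phi(\wh w)$. By hypothesis the two integrals differ by $O(h^N)$, so
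\[
\bigl(\Phi'(w)-\wh\Phi'(\wh w)\bigr)R_j(x)G=0
\]
on a dense subset of $U$, and hence on $U$. By \eqref{ranges}, $\Phi'(w)=\wh\Phi'(\wh w)$. Repeat the argument with $\Phi'$ and $\wh\Phi'$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \textup{(C1)}, let $f$ satisfy \textup{(C2)}, and let $\wh f$ be any nonlinearity. Let $T\ge2\sigma_r$. For data $(w_0,w_1,d)$ and $(\wh w_0,\wh w_1,\wh d)$ of class $C^{4m+18}$, belonging to $f$ and $\wh f$ respectively, the following are equivalent.
\begin{itemize}
\item[(i)] The outputs agree on $[0,T]$ for one probing input \eqref{probe}.
\item[(ii)] There are constant vectors $\xi,b\in\R^n$ such that
\begin{equation}\label{gauge}
\begin{gathered}
\wh w_0=w_0+\xi,\qquad \wh w_1=w_1,\qquad \wh f(\cdot+\xi)=f+b,\\
F(\wh d-d)\equiv D\xi-b,\qquad H(\wh d-d)\equiv-C\xi .
\end{gathered}
\end{equation}
\item[(iii)] The outputs agree on $[0,T]$ for every continuous input.
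\end{itemize}
In this case $\wh w=w+\xi$. Moreover, $\xi=0$ if $H=0$ and $\rank C=n$, or if $\wh f=f$ and $f'$ has no nonzero period.
\end{theorem}
\begin{proof}
If \eqref{gauge} holds, then $w+\xi$ solves the second problem for every input and has the same output. So (ii) implies (iii), which implies (i). The last assertion is read off from \eqref{gauge}. It remains to deduce (ii) from (i).

\emph{Step 1: $\Psi_f(w)=\Psi_{\wh f}(\wh w)$ near $\Lambda=\{0\}\times(0,T)$.} Put $Z=f''(w)-\wh f''(\wh w)$. By Theorem~\ref{thm:echo},
\begin{equation}\label{zero}
\sum_{(i,j,k)\in J_\rho}\frac{CS_i(x)^\top Z(x,\tau+\sigma_kx)[R_j(x)G\alpha,R_k(x)G\beta]}{\sigma_j-\sigma_k}=0,
\end{equation}
with $x=\Delta/(\sigma_j-\sigma_k)$. By bilinearity and continuity this holds for all $\alpha,\beta\in\R^p$ and all real $\tau,\Delta$ with $0<\Delta<\tau$, $\tau+\rho\Delta<T$ and $(1+\rho)\Delta<\sigma_1$. All points occurring in \eqref{zero} lie within $O(\Delta)$ of $(0,\tau)$.

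In case (a) we show by induction on $j=1,\dots,r$ that $Z[P_j\cdot,\cdot]=0$ near $\Lambda$. Fix $1\le i\le r$, take $\rho=\sigma_i/\sigma_j$, and choose $\alpha$ with $RG\alpha\in\ran P_j$. Only the triples with middle index $j$ contribute to \eqref{zero}. For small $\Delta$, those with $1\le k<j$ vanish by the induction hypothesis and the symmetry of $Z$. The only triple with $k=0$ is $(i,j,0)$. Hence
\[
CS_i(x)^\top Z(x,\tau)[R_j(x)G\alpha,G\beta]=0
\]
for $(x,\tau)$ near $\Lambda$. Since $G$ is onto, $R_j(x)G\alpha$ ranges over $\ran P_j$ and $G\beta$ over $\R^n$. By \eqref{ranges}, the ranges of the matrices $S_i(x)C^\top$ span $\R^n$. This completes the induction, and $Z=0$ near $\Lambda$.

In case (b) take $\rho=\sigma_1/\sigma_r$. A triple in $J_\rho$ satisfies
\[
0<\sigma_i+\sigma_k=\rho(\sigma_j-\sigma_k)\le\sigma_1,
\]
which forces $(i,j,k)=(1,r,0)$. The projections have rank one, so $S_1(x)$ and $R_r(x)$ are positive multiples of $P_1S$ and $P_rR$. Thus \eqref{zero} is the desired identity.

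In both cases the identity holds on a connected open set $U\subset\Omega$, namely a union of small half-discs centred at all points of $\Lambda$.

\emph{Step 2: $\wh w-w$ is constant on $U$.} By Step 1 and Lemma~\ref{lem:jet}, $\Psi_f^{(l)}(w)=\Psi_{\wh f}^{(l)}(\wh w)$ on $U$ for all $l\ge0$. Fix a point of $U$ and let $\zeta=\wh w_x-w_x$ there. Differentiate the $l$th identity in $x$ and use the next one. This shows that every derivative of $\partial_\zeta\Psi_f$, including the zeroth, vanishes at $w(x,t)$. By analyticity $\partial_\zeta\Psi_f\equiv0$, and (C2) gives $\zeta=0$. The same argument applies to $\wh w_t-w_t$. Thus $\wh w=w+\xi$ on $U$ for a constant $\xi$.

\emph{Step 3: the nonlinearity and the unknown input.} Let $\Phi=\wh f(\cdot+\xi)-f$. Subtracting the two equations on $U$ gives
\[
\Phi(w)=D\xi-F(\wh d-d).
\]
The right side is $C^L$. By Lemma~\ref{lem:jet} with $\wh\Phi=0$, all derivatives of $\Phi$ of positive order vanish on $w(U)$. Hence $\Phi$ is a constant $b$, and $F(\wh d-d)=D\xi-b$ on $[0,T]$.

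\emph{Step 4: the whole state.} The difference $E=\wh w-w-\xi$ now satisfies
\[
E_{tt}-AE_{xx}+BE_t+DE=f(w+E)-f(w)\quad\text{on }Q,
\]
and $E=E_t=E_x=0$ at $x=0$. Consider the part of $Q$ where $\sigma_rx\le t\le T-\sigma_rx$. Every characteristic through a point of this set stays in it when followed towards $x=0$. Let $\kappa(x)$ be the maximum of $|E|+|E_t|+|E_x|$ on its section at $x$. Integrating the equations for $E_t\mp A^{1/2}E_x$ from $x=0$ gives $\kappa(x)\le c\int_0^x\kappa$, so $\kappa=0$.

Since $T\ge2\sigma_r$, the Cauchy data of $E$ vanish at $t=T/2$. Moreover, $E$ satisfies Neumann conditions at both ends. Lemma~\ref{lem:lin} with $C_1=0$, used in both time directions, gives $E=0$ on $Q$. Equality of the outputs then gives $H(\wh d-d)=-C\xi$.
\end{proof}

Only Step 4 uses the lower bound on $T$. Thus the nonlinearity and the unknown forcing are determined, up to the shifts $\xi$ and $b$, on arbitrarily short horizons. The damper is essential for the state: if $C_1=0$, then $w(1-x,t)$ is a solution with the same inputs and output as $w$.

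\section{Generic inputs and obstructions}
In this section $f$ is fixed and known. Two data are called \emph{equivalent} if they satisfy \eqref{gauge} with $\wh f=f$. Let $\mathcal U_m$ be the closure in $C^m([0,T];\R^p)$ of the smooth inputs vanishing near $t=0$. The next theorem shows that the special form of \eqref{probe} is not important, and that finitely many pulses suffice for any prescribed accuracy.

\begin{theorem}\label{thm:generic}
Assume \textup{(C1)}, \textup{(C2)} and $T\ge2\sigma_r$.
\begin{itemize}
\item[(i)] For every $u$ in a residual subset of $\mathcal U_m$, any two data of class $C^\infty$ with the same output are equivalent.
\item[(ii)] Suppose that equivalence forces $\xi=0$, and let $M,\delta>0$. There are a partial sum $u$ of \eqref{probe} and $\delta'>0$ with the following property. If two data both satisfy $\|w^\circ\|_{C^{L+1}}+\|d\|_{C^{L+1}}\le M$ and their outputs satisfy $\|y-\wh y\|_{L^2}<\delta'$, then
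\begin{equation}\label{close}
\|\wh w_0-w_0\|_{C^1}+\|\wh w_1-w_1\|_\infty+\|F(\wh d-d)\|_\infty<\delta .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Identify a datum with $(w^\circ,d)$. Let $\mathcal K_M$ be the closure in $C^L\times C^L$ of the data obeying the bound in (ii). By the Arzel\`a--Ascoli theorem it is a compact set of data of class $C^L$. Let $\mathcal P\subset\mathcal K_M^2$ be a nonempty compact set of inequivalent pairs. The function
\begin{equation}\label{sep}
u\longmapsto\min_{\mathcal P}\|y-\wh y\|_{L^2}
\end{equation}
is continuous on $\mathcal U_m$ by Lipschitz dependence. It is positive at every probing input by Theorem~\ref{thm:main}. These inputs are dense, because $u_0$ is arbitrary. So \eqref{sep} is positive on an open dense set.

The equivalent pairs are exactly those with equal outputs under one fixed probing input. The inequivalent pairs therefore form an open subset of $\mathcal K_M^2$, which is a countable union of compact sets $\mathcal P$. Intersecting the corresponding open dense sets for all integers $M$ proves (i).

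For (ii), let $\mathcal P$ consist of the pairs violating \eqref{close}; if there are none, there is nothing to prove. These pairs are inequivalent, since $\xi=0$ forces $b=0$. By continuity, \eqref{sep} is positive at a sufficiently long partial sum of \eqref{probe}. Take its value there as $\delta'$.
\end{proof}

We now show that the nonlinearity and the gap in regularity between $u$ and $d$ are both needed.

\begin{theorem}\label{thm:no}
Let $H=0$, $\rank F=n$ and $T>0$, and let $f$ be any nonlinearity.
\begin{itemize}
\item[(i)] Let $0\le l\le\infty$ and $u\in C^l[0,T]$. There are two solutions $w,\wh w\in C^\infty(Q)$ of \eqref{main}, with unknown inputs $d,\wh d\in C^l[0,T]$, which have the same output although $\wh w_0-w_0$ is not constant.
\item[(ii)] If $f$ is affine, there are two inequivalent data of class $C^\infty$ which have the same output for every continuous input.
\end{itemize}
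\end{theorem}
\begin{proof}
Let $F^+$ be a right inverse of $F$. First take $u=0$ and $d=-F^+f(0)$, so that $0$ is an equilibrium. Choose a nonzero $\varphi\in C_c^\infty((0,\frac12);\R^n)$, and let $w$ be the solution with initial state $(\varphi,0)$. For $t\le t_0$, with $t_0$ small, it is the smooth solution of the Cauchy problem on the line and is supported in $(0,\frac12)$. By Lemma~\ref{lem:reg}, $w\in C^\infty(Q)$.

Let $\wh w$ solve \eqref{main} with initial state $(\varphi(\cdot-\frac12),0)$ and the feedback
\begin{equation}\label{feedback}
\wh d(t)=d+F^+\Bigl(A(\wh w_x-w_x)(0,t)-\int_0^1\bigl(f(\wh w)-f(w)\bigr)\,dx\Bigr).
\end{equation}
This feedback is globally Lipschitz with respect to $\wh w(\cdot,t)\in C^1[0,1]$. Lemma~\ref{lem:lin} and Picard iteration therefore give a unique solution. For $t\le t_0$ it is the translate of $w$ by $\frac12$, since the bracket in \eqref{feedback} vanishes for that translate. In particular, $\wh w$ is smooth near $t=0$.

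The induction in Lemma~\ref{lem:reg} applies to $\wh w$. Indeed, the equation for $z_l=\partial_t^l\wh w$ gains only a continuous source and the terms $A\partial_xz_l(0,t)-\int_0^1f'(\wh w)z_l\,dx$, which are absorbed by Gronwall's inequality. Thus $\partial_t^l\wh w\in C^1(Q)$ for all $l$. It follows that $\wh d$ is smooth, and then that $\wh w\in C^\infty(Q)$.

Integrating the two equations in $x$ and using \eqref{feedback}, we find that $a(t)=\int_0^1(\wh w-w)\,dx$ satisfies $\ddot a+B\dot a+Da=0$ with zero initial data. Hence $a=0$ and the outputs agree.

For a general $u\in C^l$, keep $w$ and $\wh w$ and subtract $F^+Gu$ from both unknown inputs. This proves (i). If $f$ is affine, keep the two data constructed for $u=0$. The difference of their solutions does not depend on $u$, which proves (ii).
\end{proof}

\begin{corollary}\label{cor:scalar}
Let $w,u,d,y$ be scalar, with $H=0$, $C_1>0$, $CFG\ne0$ and $T\ge2/\sqrt A$. There is a continuous input under which the output determines every datum $(w_0,w_1,d)$ of class $C^\infty$ if and only if $f$ is not affine.
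\end{corollary}
\begin{proof}
If $f$ is not affine, then (C1) and (C2) hold, and Theorem~\ref{thm:main} gives $\xi=b=0$. The converse is Theorem~\ref{thm:no}(ii).
\end{proof}

\section{Examples}
Consider first the sine-Gordon equation
\[
w_{tt}=w_{xx}-Bw_t-\gamma\sin w+u(t)+d(t),\qquad y=\int_0^1w\,dx,
\]
with $C_1>0$ and any $\gamma\ne0$. Take $\rho=\alpha=\beta=1$ and rational $\tau,\Delta$ with $0<\Delta<\min\{\frac12,\tau,T-\tau\}$. Then $J_\rho=\{(1,1,0)\}$, and the limit \eqref{echo} equals
\[
\gamma\Bigl(\frac{C_1}{1+C_1}\Bigr)^2\exp(-B\Delta)\,\sin w(\Delta,\tau).
\]
The averaging sensor thus acts as a point sensor for $\sin w$, at a position selected by the delay between the two pulses. For $T\ge2$ and data of class $C^L$, it determines $w$ and $d$.

Next let $A$ be diagonal with distinct positive entries, $C_1=F=I$, $H=0$ and $C=(1,\dots,1)$. There is one output, and there are $n$ unknown inputs. Here $R=S=-(\Sigma+I)^{-1}$. Let $T\ge2\sigma_r$, and consider data of class $C^L$.

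If $G=I$ and $f_k(w)=\gamma\sin w_k$ with $\gamma\ne0$, which is the type of nonlinearity simulated in \cite{gj}, then (C1) and (C2)(a) hold. The output determines the state up to a constant $\xi\in2\pi\mathbb Z^n$ whose entries sum to zero.

Finally, take $G=C^\top$ and $f(w)=G\sum_{k=1}^n\tanh(\lambda_k^\top w)$, where $\lambda_1,\dots,\lambda_n$ is a basis of vectors with positive entries. Then
\[
\Psi_f(w)=\sum_{k=1}^nc_k\tanh''(\lambda_k^\top w),\qquad c_k\ne0 .
\]
Conditions (C1) and (C2)(b) hold, and $f'$ has no nonzero period. For this known $f$, one scalar input and one scalar output determine all $n$ waves and all $n$ unknown inputs exactly.

\section{Conclusion}
Under (C1) and (C2), an analytic Lipschitz nonlinearity turns the averaged output of \eqref{main} into enough information to determine sufficiently smooth states and unknown forcings from one experiment, up to the shifts \eqref{gauge}. No matching condition or boundary measurement is used. In the scalar setting of Corollary~\ref{cor:scalar}, this happens exactly for the non-affine nonlinearities. The result concerns exact determination on a finite horizon. We have not constructed a recursive observer, and the stability in Theorem~\ref{thm:generic} comes without a rate. A quantitative noise bound, the least regularity of the data and the least observation time remain open.

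\end{document}
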